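# A Short Proof of Belief Convergence in Memory-Aware Social Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Cirillo, Bordignon, Matta, and Sayed determined the limiting beliefs in a network whose agents exchange opinions about one hypothesis only and fill in the other entries from their own memory. Their proof uses several martingale arguments and a convexity condition on the likelihoods. We give a short proof of both of their main theorems. The log-odds against the transmitted hypothesis are shown to be the output of a fixed linear filter, whose input is the log-odds that the agents would hold without communicating. The strong law of large numbers describes the input, and dominated convergence describes the output. The convexity condition is not needed, and global identifiability is needed only for the transmitted hypothesis, and only when it is false. The same argument yields exact exponential rates.

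## I. Introduction

In non-Bayesian social learning, a group of agents tries to decide which of finitely many hypotheses generates its data. Each agent keeps a probability vector over the hypotheses, called its *belief*, and alternates between a Bayesian update and an averaging step with its neighbors. When whole belief vectors are exchanged and averaged geometrically, the log-belief ratios obey a linear recursion, and learning follows from the law of large numbers [1]–[3].

Under *partial information sharing*, introduced in [4], an agent transmits only its belief about one hypothesis $\theta_{\rm TX}$, and the receiver must supply the missing entries. In [4] the missing mass is spread uniformly. Cirillo, Bordignon, Matta, and Sayed [5] proposed the *memory-aware* strategy, which spreads it in proportion to the receiver's own belief. A different filling rule, with a transmitted hypothesis that changes at random, is studied by martingale methods in [6].

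The main result of [5] has two parts. A false $\theta_{\rm TX}$ is eventually discarded by every agent [5, Th. 1]. A true $\theta_{\rm TX}$ receives the limiting belief $1/(1+\rho)$, where $\rho$ is an explicit measure of confusion in the network [5, Th. 2]. The proof constructs submartingales, derives convergence in probability at one agent, propagates it across the graph, and then upgrades it to almost-sure convergence.

In this work we prove both theorems through one exact identity: the log-odds against $\theta_{\rm TX}$ satisfy a linear recursion driven by the *increments* of the log-odds of agents that learn alone. The only probabilistic limit theorem used is the strong law of large numbers. We obtain every conclusion of the two theorems, under weaker assumptions.

Several ingredients have earlier sources. The recursion is a form of *dynamic average consensus* [7], [8]. Hare, Uribe, Kaplan, and Jadbabaie [9, Th. III.6] found a closely related behavior for a different algorithm, whose beliefs converge to the geometric mean of the limits of local likelihood ratios. Our limit argument is the classical Toeplitz argument of summability theory. Section V identifies the steps that already appear in [5].

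**Notation.** Random quantities are set in bold, and $\xrightarrow{\rm a.s.}$ denotes almost-sure convergence as $i\to\infty$. For a function $f$ on the hypotheses and a set $\mathcal S$ of hypotheses, $f(\mathcal S)\triangleq\sum_{\theta\in\mathcal S}f(\theta)$. The all-ones vector is $\mathbb 1$.

## II. Learning from Partial Beliefs

We use the model of [5]. There are $K$ agents and a set of hypotheses $\Theta=\{1,\dots,H\}$, with $H\ge2$, containing the true hypothesis $\theta_0$. For each $\theta$, agent $k$ has a probability density or mass function $L_k(\cdot|\theta)$, also written $L_{k,\theta}$. Its observations $\boldsymbol\xi_{k,1},\boldsymbol\xi_{k,2},\dots$ are independent draws from $L_{k,\theta_0}$. Dependence across agents is allowed.

Agent $k$ gives weight $a_{\ell k}$ to agent $\ell$, and this weight is zero unless $\ell$ is a neighbor of $k$ or $k$ itself. The matrix $A=[a_{\ell k}]$ is left-stochastic:

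$$a_{\ell k}\ge0,\qquad \sum_{\ell=1}^K a_{\ell k}=1. \tag{1}$$

Starting from a deterministic belief $\mu_{k,0}$, agent $k$ computes, for $i\ge1$,

$$\boldsymbol\psi_{k,i}(\theta)\propto L_k(\boldsymbol\xi_{k,i}|\theta)\,\boldsymbol\mu_{k,i-1}(\theta), \tag{2a}$$

$$\boldsymbol\mu_{k,i}(\theta)\propto\prod_{\ell=1}^K\big[\widehat{\boldsymbol\psi}_{\ell k,i}(\theta)\big]^{a_{\ell k}}, \tag{2b}$$

where both vectors are normalized to have total mass one. The vector $\widehat{\boldsymbol\psi}_{\ell k,i}$ is agent $k$'s reconstruction of $\boldsymbol\psi_{\ell,i}$ from the single entry it receives. With $\mathcal T\triangleq\Theta\setminus\{\theta_{\rm TX}\}$, the **memory-aware filling strategy** is

$$\widehat{\boldsymbol\psi}_{\ell k,i}(\theta)=
\begin{cases}
\boldsymbol\psi_{\ell,i}(\theta_{\rm TX}), & \theta=\theta_{\rm TX},\\[4pt]
\dfrac{\boldsymbol\psi_{k,i}(\theta)}{\boldsymbol\psi_{k,i}(\mathcal T)}\,\boldsymbol\psi_{\ell,i}(\mathcal T), & \theta\in\mathcal T.
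\end{cases} \tag{3}$$

The receiver can compute it because $\boldsymbol\psi_{\ell,i}(\mathcal T)=1-\boldsymbol\psi_{\ell,i}(\theta_{\rm TX})$.

## III. Assumptions

We keep the first three of the five assumptions of [5].

**Assumption 1 (Strong Connectivity).** *Every agent can be reached from every other agent along a directed path of positive weights, and $a_{kk}>0$ for some $k$.* □

The matrix $A$ is then primitive. By the Perron–Frobenius theorem [10, Th. 8.5.1], there are a vector $v$ with positive entries summing to one and constants $\kappa>0$, $0<\beta<1$ such that

$$Av=v,\qquad \big|[A^j]_{\ell k}-v_\ell\big|\le\kappa\beta^j\quad\text{for all } j,k,\ell. \tag{4}$$

**Assumption 2 (Finite Divergences).** *All the Kullback–Leibler (KL) divergences $D_{\rm KL}(L_{k,\theta}\|L_{k,\theta'})$ are finite.* □

**Assumption 3 (Positive Initialization).** *All the initial beliefs $\mu_{k,0}(\theta)$ are positive.* □

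Write $d_k(\theta)\triangleq D_{\rm KL}(L_{k,\theta_0}\|L_{k,\theta})$. The false hypotheses that agent $k$ can and cannot distinguish from the truth form, respectively, the sets

$$\mathcal D_k\triangleq\{\theta: d_k(\theta)>0\},\qquad \mathcal I_k\triangleq\{\theta\neq\theta_0: d_k(\theta)=0\}. \tag{5}$$

Two further conditions are imposed in [5]. *Global identifiability* asks that each false hypothesis belong to some $\mathcal D_k$. We require this only of a false $\theta_{\rm TX}$. The *convexity condition* [5, Assumption 5] asks that no $L_{k,\theta_0}$ lie in the convex hull of $\{L_{k,\theta}:\theta\in\mathcal D_k\}$. We do not use it.

## IV. Main Theorems

Following [5], define the individual and network confusion ratios

$$\rho_k\triangleq\frac{\mu_{k,0}(\mathcal I_k)}{\mu_{k,0}(\theta_0)},\qquad \rho\triangleq\prod_{k=1}^K\rho_k^{v_k}, \tag{6}$$

and, for $\theta_{\rm TX}\ne\theta_0$, the set $\mathcal I_{k,\overline{\rm TX}}\triangleq\{\theta_0\}\cup(\mathcal I_k\setminus\{\theta_{\rm TX}\})$. The next two statements are Theorems 1 and 2 of [5], with their assumptions weakened as just described.

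**Theorem 1 (Limiting Beliefs for a False $\theta_{\rm TX}$).** *Suppose that Assumptions 1–3 hold, that $\theta_{\rm TX}\ne\theta_0$, and that $\theta_{\rm TX}\in\mathcal D_h$ for some agent $h$. Then every agent $k$ satisfies the following.*

- **Transmitted hypothesis.**
$$\boldsymbol\mu_{k,i}(\theta_{\rm TX})\xrightarrow{\rm a.s.}0. \tag{7}$$
- **Hypotheses $\theta\in\mathcal D_k\setminus\{\theta_{\rm TX}\}$.**
$$\boldsymbol\mu_{k,i}(\theta)\xrightarrow{\rm a.s.}0. \tag{8}$$
- **Hypotheses $\theta\in\mathcal I_{k,\overline{\rm TX}}$.** *With the equality holding almost surely for all $i$,*
$$\boldsymbol\mu_{k,i}(\mathcal I_{k,\overline{\rm TX}})\xrightarrow{\rm a.s.}1,\qquad
\frac{\boldsymbol\mu_{k,i}(\theta)}{\boldsymbol\mu_{k,i}(\mathcal I_{k,\overline{\rm TX}})}=\frac{\mu_{k,0}(\theta)}{\mu_{k,0}(\mathcal I_{k,\overline{\rm TX}})}. \tag{9}$$

*Proof:* See Appendix B. ∎

**Theorem 2 (Limiting Beliefs for a True $\theta_{\rm TX}$).** *Suppose that Assumptions 1–3 hold and that $\theta_{\rm TX}=\theta_0$. Then every agent $k$ satisfies the following.*

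- **Transmitted hypothesis.**
$$\boldsymbol\mu_{k,i}(\theta_{\rm TX})\xrightarrow{\rm a.s.}\frac1{1+\rho}. \tag{10}$$
- **Hypotheses $\theta\in\mathcal D_k$.**
$$\boldsymbol\mu_{k,i}(\theta)\xrightarrow{\rm a.s.}0. \tag{11}$$
- **Hypotheses $\theta\in\mathcal I_k$.** *With the equality holding almost surely for all $i$,*
$$\boldsymbol\mu_{k,i}(\mathcal I_k)\xrightarrow{\rm a.s.}\frac{\rho}{1+\rho},\qquad
\frac{\boldsymbol\mu_{k,i}(\theta)}{\boldsymbol\mu_{k,i}(\mathcal I_k)}=\frac{\mu_{k,0}(\theta)}{\mu_{k,0}(\mathcal I_k)}. \tag{12}$$

*Proof:* See Appendix C. ∎

The decision rule of [5] accepts $\theta_{\rm TX}$ when its belief exceeds a fixed threshold in $(0,1/(1+\rho))$. By (7) and (10), this rule is almost surely correct from some time onward, also under our weaker assumptions.

### A. Rates and Identifiability

The proof gives two further facts, neither of which is needed for the theorems.

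**Corollary 1 (Exponential Rates).** *Under Assumptions 1–3, for every agent $k$,*

$$\frac1i\log\boldsymbol\mu_{k,i}(\theta_{\rm TX})\xrightarrow{\rm a.s.}-\sum_{\ell=1}^Kv_\ell\, d_\ell(\theta_{\rm TX})\qquad\text{if }\theta_{\rm TX}\ne\theta_0, \tag{13}$$

$$\frac1i\log\big(1-\boldsymbol\mu_{k,i}(\theta_{\rm TX})\big)\xrightarrow{\rm a.s.}-\sum_{\ell=1}^Kv_\ell\min_{\theta\ne\theta_0}d_\ell(\theta)\qquad\text{if }\theta_{\rm TX}=\theta_0. \tag{14}$$

*Proof:* See Appendix D. ∎

The rate in (13) equals the rate under full information sharing [2]. The same rate was obtained for the different filling rule of [6] in [6, Th. 1]. These rates describe beliefs along a sample path and should not be read as error exponents [11].

**Corollary 2 (Necessity of Identifiability).** *Suppose that Assumptions 1–3 hold and that $\theta_{\rm TX}\in\mathcal I_\ell$ for all $\ell$. Then, for every agent $k$,*

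$$\boldsymbol\mu_{k,i}(\theta_{\rm TX})\xrightarrow{\rm a.s.}\left[1+\prod_{\ell=1}^K\left(\frac{\mu_{\ell,0}(\mathcal I_{\ell,\overline{\rm TX}})}{\mu_{\ell,0}(\theta_{\rm TX})}\right)^{v_\ell}\right]^{-1}>0. \tag{15}$$

*Proof:* See Appendix D. ∎

Thus the identifiability condition that remains in Theorem 1 cannot be removed.

## V. Comparison Against the Original Proof

### A. Steps Retained and Steps Removed

Both algebraic observations behind our Lemma 1 occur in [5]. Ratios between non-transmitted beliefs evolve as they would in isolation [5, proof of Lemma 3], and the combination step averages the odds of $\theta_{\rm TX}$ geometrically [5, App. B]. For the case $\rho>0$, [5, App. C] also unrolls a linear recursion using (4). That recursion is for $\log(\boldsymbol\mu_{k,i}(\mathcal I_k)/\boldsymbol\mu_{k,i}(\theta_0))$, and its perturbation term is controlled by the martingale lemmas.

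The additional step here is to combine the two observations, which makes the driving term an exact increment of an explicit sequence. This removes:

- the two submartingales and the moment bounds derived from them;
- the argument based on Pinsker's inequality and compactness;
- the martingale formed by the ratio of distinguishable to indistinguishable mass;
- the uses of Slutsky's theorem, Markov's inequality, and [4, Lemma 7];
- the two inductions along the graph, and the passage from convergence in probability to almost-sure convergence.

This comparison refers to the arXiv version of [5]. We know of no earlier proof that avoids its martingale analysis, although we have not been able to check the text of its journal version or of the monograph [3].

### B. Role of the Convexity Condition

The proof in [5] shows that the KL divergence from $L_{k,\theta_0}$ to the one-sample mixture $\sum_\theta\boldsymbol\mu_{k,i}(\theta)L_{k,\theta}$ vanishes. The convexity condition is then used to conclude that the mass on $\mathcal D_k$ vanishes.

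This step fails in simple models. Take Bernoulli likelihoods with parameters $1/4$, $1/2$, $3/4$, the middle one being true. The divergence is zero whenever the two false hypotheses have equal mass, however large that mass is. Our proof uses likelihood ratios of the *entire sample*, which decay separately for each $\theta\in\mathcal D_k$, so it covers this example.

## VI. Conclusion

The memory-aware strategy splits into two parts. Conditionally on the non-transmitted hypotheses, each agent is a standalone Bayesian learner. On the question of whether $\theta_{\rm TX}$ is true, the network runs dynamic average consensus on the standalone log-odds. The limits found in [5], and the associated exponential rates, follow from this decomposition and the law of large numbers.

## Appendix A. Preliminary Results

Assumptions 1–3 are in force throughout the appendices. The unnormalized belief that agent $k$ would hold in isolation is

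$$\boldsymbol w_{k,i}(\theta)\triangleq\mu_{k,0}(\theta)\prod_{j=1}^i\frac{L_k(\boldsymbol\xi_{k,j}|\theta)}{L_k(\boldsymbol\xi_{k,j}|\theta_0)},\qquad i\ge0. \tag{16}$$

By Assumption 2, the factors are almost surely positive and finite, and their logarithms are iid with finite mean $-d_k(\theta)$. If $d_k(\theta)=0$, the factors equal one almost surely. These remarks and the strong law of large numbers give, almost surely,

$$\boldsymbol w_{k,i}(\theta)=\mu_{k,0}(\theta)\quad\text{for all } i\text{ and all }\theta\notin\mathcal D_k, \tag{17}$$

$$\frac1i\log\boldsymbol w_{k,i}(\theta)\to-d_k(\theta)\quad\text{for all }\theta\in\Theta. \tag{18}$$

In particular, $\boldsymbol w_{k,i}(\theta)\to0$ for $\theta\in\mathcal D_k$. Fix a realization on which these properties hold for all agents. The rest of the argument is deterministic. By induction from Assumption 3, all the beliefs in (2) and (3) are positive.

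Define the social and standalone log-odds against $\theta_{\rm TX}$,

$$\boldsymbol y_{k,i}\triangleq\log\frac{\boldsymbol\mu_{k,i}(\mathcal T)}{\boldsymbol\mu_{k,i}(\theta_{\rm TX})},\qquad
\boldsymbol s_{k,i}\triangleq\log\frac{\boldsymbol w_{k,i}(\mathcal T)}{\boldsymbol w_{k,i}(\theta_{\rm TX})}, \tag{19}$$

and stack them into vectors $\boldsymbol y_i,\boldsymbol s_i\in\mathbb R^K$. Then

$$\boldsymbol\mu_{k,i}(\theta_{\rm TX})=\frac1{1+e^{\boldsymbol y_{k,i}}}. \tag{20}$$

**Lemma 1 (Reduction to Standalone Learning).** *For all $k$, all $i\ge0$, and all $\theta\in\mathcal T$,*

$$\frac{\boldsymbol\mu_{k,i}(\theta)}{\boldsymbol\mu_{k,i}(\mathcal T)}=\frac{\boldsymbol w_{k,i}(\theta)}{\boldsymbol w_{k,i}(\mathcal T)}. \tag{21}$$

*Moreover,*

$$\boldsymbol y_0=\boldsymbol s_0,\qquad \boldsymbol y_i=A^\top(\boldsymbol y_{i-1}+\boldsymbol s_i-\boldsymbol s_{i-1})\quad\text{for } i\ge1. \tag{22}$$

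*Proof:* Substitute (3) into (2b) and use (1). With $\boldsymbol c_{k,i}$ denoting the normalizing constant,

$$\begin{aligned}
\boldsymbol\mu_{k,i}(\theta_{\rm TX})&=\boldsymbol c_{k,i}\prod_\ell\boldsymbol\psi_{\ell,i}(\theta_{\rm TX})^{a_{\ell k}},\\
\boldsymbol\mu_{k,i}(\theta)&=\boldsymbol c_{k,i}\,\frac{\boldsymbol\psi_{k,i}(\theta)}{\boldsymbol\psi_{k,i}(\mathcal T)}\prod_\ell\boldsymbol\psi_{\ell,i}(\mathcal T)^{a_{\ell k}},\qquad\theta\in\mathcal T.
\end{aligned} \tag{23}$$

Hence, as functions of $\theta\in\mathcal T$, we have $\boldsymbol\mu_{k,i}(\theta)\propto\boldsymbol\psi_{k,i}(\theta)\propto L_k(\boldsymbol\xi_{k,i}|\theta)\boldsymbol\mu_{k,i-1}(\theta)$. Since $\boldsymbol w_{k,0}=\mu_{k,0}$, we get $\boldsymbol y_0=\boldsymbol s_0$, and (21) follows by induction.

Next, write (2a) in the form

$$\boldsymbol\psi_{\ell,i}(\theta)\propto\frac{\boldsymbol\mu_{\ell,i-1}(\theta)}{\boldsymbol w_{\ell,i-1}(\theta)}\,\boldsymbol w_{\ell,i}(\theta),\qquad\theta\in\Theta.$$

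By (21), the fraction equals $\boldsymbol\mu_{\ell,i-1}(\mathcal T)/\boldsymbol w_{\ell,i-1}(\mathcal T)$ for every $\theta\in\mathcal T$. Summing over $\mathcal T$ and dividing by the entry at $\theta_{\rm TX}$ therefore gives

$$\log\frac{\boldsymbol\psi_{\ell,i}(\mathcal T)}{\boldsymbol\psi_{\ell,i}(\theta_{\rm TX})}=\boldsymbol y_{\ell,i-1}-\boldsymbol s_{\ell,i-1}+\boldsymbol s_{\ell,i}. \tag{24}$$

The same operation applied to (23) gives

$$\boldsymbol y_{k,i}=\sum_\ell a_{\ell k}\log\frac{\boldsymbol\psi_{\ell,i}(\mathcal T)}{\boldsymbol\psi_{\ell,i}(\theta_{\rm TX})},$$

and inserting (24) proves (22). ∎

**Lemma 2 (Tracking).** *Let $p\in\{0,1\}$. If $\boldsymbol s_i/i^p\to s\in\mathbb R^K$, then $\boldsymbol y_{k,i}/i^p\to v^\top s$ for every $k$.*

*Proof:* Set $B_0=A^\top$ and $B_j=(A^{j+1}-A^j)^\top$ for $j\ge1$. By (4), $\sum_{j\ge0}\|B_j\|<\infty$, and the series $\sum_{j\ge0}B_j$ telescopes to $\lim_j(A^j)^\top=\mathbb 1v^\top$. Unrolling (22) and collecting terms, we find

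$$\boldsymbol y_i=(A^i)^\top\boldsymbol s_0+\sum_{j=0}^{i-1}(A^{j+1})^\top(\boldsymbol s_{i-j}-\boldsymbol s_{i-j-1})=\sum_{j=0}^{i-1}B_j\,\boldsymbol s_{i-j}. \tag{25}$$

For $0\le j<i$, the vectors $\boldsymbol s_{i-j}/i^p$ are bounded in norm by $\sup_{m\ge1}\|\boldsymbol s_m\|/m^p<\infty$. For each fixed $j$ they tend to $s$. Dominated convergence for series gives $\boldsymbol y_i/i^p\to\sum_{j\ge0}B_js=\mathbb 1v^\top s$. ∎

The sum $\boldsymbol w_{k,i}(\mathcal T)$ lies between its largest term and $H$ times that term. Hence (18) implies $\boldsymbol s_{k,i}/i\to d_k(\theta_{\rm TX})-\min_{\theta\in\mathcal T}d_k(\theta)$, and Lemma 2 with $p=1$ yields, for every $k$,

$$\frac{\boldsymbol y_{k,i}}{i}\to r\triangleq\sum_{\ell=1}^Kv_\ell\Big(d_\ell(\theta_{\rm TX})-\min_{\theta\in\mathcal T}d_\ell(\theta)\Big). \tag{26}$$

## Appendix B. Proof of Theorem 1

Since $\theta_0\in\mathcal T$, all the minima in (26) are zero, so $r\ge v_hd_h(\theta_{\rm TX})>0$. Thus $\boldsymbol y_{k,i}\to+\infty$, and (20) gives (7).

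For $\theta\in\mathcal D_k\setminus\{\theta_{\rm TX}\}$, equations (21), (17), and (18) give

$$\boldsymbol\mu_{k,i}(\theta)\le\frac{\boldsymbol w_{k,i}(\theta)}{\boldsymbol w_{k,i}(\mathcal T)}\le\frac{\boldsymbol w_{k,i}(\theta)}{\mu_{k,0}(\theta_0)}\to0,$$

which is (8). The remaining hypotheses form the set $\mathcal I_{k,\overline{\rm TX}}=\mathcal T\setminus\mathcal D_k$, whose mass must therefore tend to one. On this set $\boldsymbol\mu_{k,i}$ is proportional to $\mu_{k,0}$, by (21) and (17). This proves (9). ∎

## Appendix C. Proof of Theorem 2

Now $\mathcal T=\mathcal I_k\cup\mathcal D_k$ and $d_k(\theta_{\rm TX})=0$ for every $k$.

*I. Case $\rho=0$.* Some agent $h$ has $\mathcal I_h=\emptyset$, so $r\le-v_h\min_{\theta\in\mathcal D_h}d_h(\theta)<0$ in (26). Thus $\boldsymbol y_{k,i}\to-\infty$ and $\boldsymbol\mu_{k,i}(\theta_0)\to1$. This gives (10) and (11).

*II. Case $\rho>0$.* Every $\mathcal I_k$ is nonempty. By (17) and (18),

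$$\boldsymbol w_{k,i}(\theta_0)=\mu_{k,0}(\theta_0),\qquad\boldsymbol w_{k,i}(\mathcal T)\to\mu_{k,0}(\mathcal I_k)>0,$$

so $\boldsymbol s_{k,i}\to\log\rho_k$. Lemma 2 with $p=0$ gives $\boldsymbol y_{k,i}\to\sum_\ell v_\ell\log\rho_\ell=\log\rho$, and (10) follows from (20). For $\theta\in\mathcal D_k$, equation (21) gives $\boldsymbol\mu_{k,i}(\theta)\le\boldsymbol w_{k,i}(\theta)/\boldsymbol w_{k,i}(\mathcal T)\to0$, which is (11).

In both cases, the limit in (12) follows from (10) and (11) because the total mass is one. The equality in (12) holds because $\boldsymbol\mu_{k,i}$ is proportional to $\mu_{k,0}$ on $\mathcal I_k$, by (21) and (17). ∎

## Appendix D. Proofs of the Corollaries

By (20) and (26),

$$\frac1i\log\boldsymbol\mu_{k,i}(\theta_{\rm TX})\to-\max\{r,0\},\qquad
\frac1i\log\big(1-\boldsymbol\mu_{k,i}(\theta_{\rm TX})\big)\to\min\{r,0\}.$$

If $\theta_{\rm TX}\ne\theta_0$, then $r=\sum_\ell v_\ell d_\ell(\theta_{\rm TX})\ge0$. If $\theta_{\rm TX}=\theta_0$, then $r=-\sum_\ell v_\ell\min_{\theta\ne\theta_0}d_\ell(\theta)\le0$. This proves Corollary 1.

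In the setting of Corollary 2, equations (17) and (18) give, for every $\ell$,

$$\boldsymbol s_{\ell,i}\to\log\frac{\mu_{\ell,0}(\mathcal I_{\ell,\overline{\rm TX}})}{\mu_{\ell,0}(\theta_{\rm TX})}.$$

This limit is finite because $\theta_0\in\mathcal I_{\ell,\overline{\rm TX}}$. Lemma 2 with $p=0$ and (20) then give (15). ∎
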